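\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\Zer}{\mathcal{Z}}
\DeclareMathOperator{\cco}{\overline{co}}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Fixed points in convexly compact Hadamard spaces]
{The Ryll-Nardzewski theorem and the random proximal point method
in convexly compact Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We show that every distal semigroup of nonexpansive self-mappings of a convexly compact Hadamard space has a common fixed point. Convex compactness means that each proper lower semicontinuous convex function has a minimizer; the space may be unbounded and infinite-dimensional. In particular, one point of such a space is fixed by all its isometries. The proof rests on the existence of stationary solutions for random nonexpansive iterations with finite first moment in separable spaces of this kind. We apply this to the proximal point method and two of its variants for monotone vector fields.
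\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a maximal monotone operator in a real Hilbert space, with resolvents $J_\lambda$. Rockafellar~\cite{Roc} showed that the proximal point method
\begin{align}\label{eq:PPA}
 x_{n+1}=J_{\lambda_n}x_n \quad (n=1,2,\dots)
\end{align}
detects whether $0\in Au$ is solvable: when $\inf_n\lambda_n>0$, a solution exists exactly when the iterates are bounded. Chaipunya and Kohsaka~\cite{CK} recently established such criteria for~\eqref{eq:PPA} and two of its variants in Hadamard spaces, for the monotone vector fields introduced in~\cite{CKK}. Their existence proofs start from a bounded sequence and find the solution as a center of that sequence.

Boundedness plays the same role for families of mappings. The theorem of Cartan and Bruhat--Tits says that the circumcenter of a bounded Hadamard space is fixed by its isometry group; see~\cite[Chapter~II.2]{BH}. Its linear relative is the theorem of Ryll-Nardzewski~\cite{RN}: a distal semigroup of continuous affine self-mappings of a weakly compact convex set has a common fixed point. Here a semigroup $S$ acting on a metric space $(X,\rho)$ is called \emph{distal} if
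\begin{align}\label{eq:distal}
 \inf_{T\in S}\rho(Tx,Ty)>0 \quad \textrm{whenever } x\neq y.
\end{align}
Wi\'snicki~\cite{Wis} obtained a version for weak$^*$ continuous nonexpansive mappings on weak$^*$ compact convex sets in dual spaces with the Radon--Nikod\'ym property.

In Hilbert spaces, boundedness is unavoidable, since by Ray's theorem~\cite{Ray} each unbounded closed convex set has a nonexpansive self-mapping without fixed points. Hadamard spaces behave differently~\cite{EP}. For instance, Pi\c{a}tek~\cite{Pia} proved that a complete $\CAT(-1)$ space has the fixed point property for nonexpansive mappings as soon as it contains no geodesic ray.

A natural substitute for weak compactness is compactness in the convex topology of Monod~\cite{Mon}. We call an Hadamard space \emph{convexly compact} if each decreasing sequence of nonempty closed convex subsets has a common point. Equivalently, each proper lower semicontinuous convex function has a minimizer. An unbounded space of this kind has no circumcenter, and it is not clear that it has any distinguished point. For spaces of finite telescopic dimension, Caprace and Lytchak~\cite{CL} showed that the absence of geodesic rays implies convex compactness. In that case, fixed points for countable groups of isometries follow from the theorem of Bader, Duchesne, and L\'ecureux~\cite{BDL} on boundary maps; see also Izeki~\cite{Ize}. These arguments depend on the bound on the dimension.

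Our purpose is to show that convex compactness alone is enough. For a convexly compact Hadamard space $X$, we prove the following.
\begin{enumerate}
 \item[(i)] Every distal semigroup of nonexpansive self-mappings of $X$ has a common fixed point (Theorem~\ref{thm:RN}). In particular, some point of $X$ is fixed by all distance-preserving self-mappings (Corollary~\ref{cor:Cartan}).
 \item[(ii)] If $X$ is separable, then every stationary random iteration of nonexpansive mappings with finite first moment has a stationary solution (Theorem~\ref{thm:stationary}).
 \item[(iii)] Under the same separability and moment assumptions, the three methods of~\cite{CK}, run with a stationary random choice of vector fields and parameters, are bounded in probability. The vector fields must satisfy the surjectivity condition, but need not have a common zero (Theorem~\ref{thm:PPA}).
\end{enumerate}
No assumption on dimension, amenability, or orbits is made in~(i). Examples show that convex compactness cannot be replaced by the absence of rays in~(i), and that the moment condition cannot be dropped in~(ii). Convex compactness is also necessary for~(iii). For other results on random monotone vector fields in Hadamard spaces, see Pischke~\cite{Pis}.

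Several ingredients have a history. Minimal invariant convex sets are a classical tool of fixed point theory, and measurable families of them are used in~\cite{BDL}. Averaging normalized distance functions in order to find affine ones is an idea of Adams and Ballmann~\cite{AB}, developed further in~\cite{CL}. The deduction of~(i) from~(ii) is a form of the metric ergodicity used in~\cite{BDL}, and Ryll-Nardzewski's own approach was probabilistic. The step that replaces the bound on the dimension is Theorem~\ref{thm:rigid}. Its proof has to control convex hulls without compactness, since the closed convex hull of a finite set can be noncompact~\cite{Goo}.

\section{Preliminaries}

Throughout, $(X,\rho)$ is an Hadamard space, that is, a nonempty complete $\CAT(0)$ space, and $o\in X$ is a base point. The unit speed geodesic from $x$ to $y$ is $\gamma_{x,y}$, its image is $[x,y]$, and $(1-\alpha)x\oplus\alpha y=\gamma_{x,y}(\alpha\rho(x,y))$. We write $\cco E$ for the smallest closed convex set containing $E$, and $\rho(E,E')$ for the infimum of the distances between points of $E$ and $E'$. An \emph{isometry} of $X$ means a distance-preserving self-mapping, not necessarily surjective.

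The facts in this paragraph can be found in~\cite{Bac,BH}. The metric is jointly convex, and
\begin{align}\label{eq:CN}
 \rho\bigl((1-\alpha)x\oplus\alpha y,z\bigr)^2
 \leq (1-\alpha)\rho(x,z)^2+\alpha\rho(y,z)^2-\alpha(1-\alpha)\rho(x,y)^2.
\end{align}
The fixed point set $\Fix(T)$ of a nonexpansive mapping $T\colon X\to X$ is closed and convex. If $C$ is a nonempty closed convex set, then $\rho(\,\cdot\,,C)$ is convex, the metric projection $P_C$ is nonexpansive, and
\begin{align}\label{eq:Pyth}
 \rho(P_Cu,b)^2\leq\rho(u,b)^2-\rho(u,C)^2 \quad (u\in X,\ b\in C).
\end{align}

\begin{lemma}\label{lem:proj}
Let $C$ be a closed convex set, $b\in C$, and $u\in X$. If $\rho(u,b)\leq L$ and $\rho(u,C)\geq\rho(u,b)-\delta$, then $\rho(P_Cu,b)\leq\sqrt{2L\delta}$.
\end{lemma}

\begin{proof}
The right side of~\eqref{eq:Pyth} is at most $2\rho(u,b)\bigl(\rho(u,b)-\rho(u,C)\bigr)$.
\end{proof}

The next lemma is well known; compare~\cite[Theorem~14]{Mon}.

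\begin{lemma}\label{lem:directed}
Let $\mathcal C$ be a downward directed family of nonempty closed convex sets and $x\in X$. If $R=\sup_{C\in\mathcal C}\rho(x,C)$ is finite, then $\bigcap\mathcal C$ is nonempty and $\rho(x,\bigcap\mathcal C)=R$.
\end{lemma}

\begin{proof}
For members $D\subset C$ of $\mathcal C$, the inequality~\eqref{eq:Pyth} gives
\[
 \rho(P_Cx,P_Dx)^2\leq R^2-\rho(x,C)^2.
\]
Hence the net $\{P_Cx\}$ is Cauchy. Its limit lies in every member of $\mathcal C$ and is at distance $R$ from $x$.
\end{proof}

\begin{lemma}\label{lem:cc}
The following are equivalent.
\begin{enumerate}
 \item[(i)] $X$ is convexly compact;
 \item[(ii)] each family of closed convex sets with the finite intersection property has a common point;
 \item[(iii)] each proper lower semicontinuous convex function $f\colon X\to(-\infty,\infty]$ has a minimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
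Assume~(i), and let $\mathcal C$ consist of the finite intersections of a family as in~(ii). If $\sup_{C\in\mathcal C}\rho(o,C)$ were infinite, then $\mathcal C$ would contain a decreasing sequence with empty intersection. So Lemma~\ref{lem:directed} yields~(ii). Applying~(ii) to the sets $\{f\leq t\}$ with $t>\inf f$ gives~(iii).

Assume~(iii), and let $\{C_n\}$ be a decreasing sequence of nonempty closed convex sets. Let $p$ minimize the Lipschitz convex function
\[
 f=\sum_{n=1}^\infty\frac{\rho(\,\cdot\,,C_n)}{2^n\bigl(1+\rho(o,C_n)\bigr)}.
\]
Replacing $p$ by $P_{C_N}p$ makes the first $N$ terms vanish. It does not increase the others, since $P_{C_N}$ is nonexpansive and fixes $C_n$ pointwise for $n>N$. Hence $p\in C_N$ for every $N$.
\end{proof}

\begin{remark}\label{rem:examples}
Bounded Hadamard spaces are convexly compact by Lemma~\ref{lem:directed}, and convex compactness passes to nonempty closed convex subsets. A space obtained by gluing any family of bounded Hadamard spaces at one common point is convexly compact, because a convex set missing that point lies in a single piece. Gluing the closed balls of radii $1,2,\dots$ in $\ell^2$ at their centers gives an unbounded example of infinite telescopic dimension.
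\end{remark}

\begin{lemma}\label{lem:separable}
Finitely many nonexpansive self-mappings of $X$ have a common invariant subset which is nonempty, separable, closed, and convex.
\end{lemma}

\begin{proof}
Take the closure of the countable set generated from $o$ by applying the mappings and forming midpoints.
\end{proof}

We use the terminology of~\cite{CK} for vector fields. The tangent space $T_xX$ consists of the classes $\alpha\gamma_{x,y}$ with $\alpha\geq0$ and $y\in X$. It carries the pairing
\[
 g_x(\alpha\gamma_{x,y},\beta\gamma_{x,z})
 =\alpha\beta\rho(x,y)\rho(x,z)\cos\angle_x(y,z),
\]
where $\angle_x$ is the Alexandrov angle. A vector field $A$ assigns a set $Ax\subset T_xX$ to each $x\in X$. It is \emph{monotone} if $g_x(x^*,\gamma_{x,y})+g_y(y^*,\gamma_{y,x})\leq0$ for $x^*\in Ax$ and $y^*\in Ay$. It satisfies the \emph{surjectivity condition} if
\[
 J_\lambda x=\{z\in X:\lambda^{-1}\gamma_{z,x}\in Az\}
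\]
is nonempty for all $x\in X$ and $\lambda>0$. The set of points $x$ for which $Ax$ contains the zero vector is denoted by $\Zer(A)$.

\begin{theorem}[{\cite[Lemmas~4.1 and~4.4, Theorems~5.1 and~6.5]{CK}}]\label{thm:CK}
Let $A$ be a monotone vector field on $X$ satisfying the surjectivity condition.
\begin{enumerate}
 \item[(i)] Each $J_\lambda$ is single-valued and nonexpansive, and $\Fix(J_\lambda)=\Zer(A)$.
 \item[(ii)] If $\sum_n\lambda_n=\infty$, then the sequence~\eqref{eq:PPA} is bounded exactly when $\Zer(A)\neq\emptyset$.
 \item[(iii)] Suppose that $\Zer(A)\neq\emptyset$, $\inf_n\lambda_n>0$, $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Then, for any $v,x_1\in X$, the iteration $x_{n+1}=\alpha_nv\oplus(1-\alpha_n)J_{\lambda_n}x_n$ converges to $P_{\Zer(A)}v$.
\end{enumerate}
The subdifferential of a proper lower semicontinuous convex function $f$ is such a vector field, and its zeros are the minimizers of $f$.
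\end{theorem}

\section{Averages of distance functions}

This section contains the geometric part of the argument. We work with the smoothed distance
\[
 \psi(x,z)=\sqrt{1+\rho(x,z)^2}.
\]
It is $1$-Lipschitz in each variable, and $\psi(Tx,Tz)\leq\psi(x,z)$ for nonexpansive $T$. Put
\[
 \Gamma_{x,y}(z)=\tfrac12\psi(x,z)+\tfrac12\psi(y,z)
 -\psi\bigl(\tfrac12x\oplus\tfrac12y,z\bigr).
\]

\begin{lemma}\label{lem:strict}
We have $\Gamma_{x,y}\geq0$ for all $x,y\in X$, so that $\psi(\,\cdot\,,z)$ is convex. If $x\neq y$, then $\Gamma_{x,y}$ has a positive lower bound on each bounded set.
\end{lemma}

\begin{proof}
Set $s=\psi(x,z)$, $t=\psi(y,z)$, and $D=\rho(x,y)$. By~\eqref{eq:CN},
\[
 \psi\bigl(\tfrac12x\oplus\tfrac12y,z\bigr)^2
 \leq\Bigl(\frac{s+t}{2}\Bigr)^2-\frac{D^2-(s-t)^2}{4}.
\]
Since $\abs{s-t}\leq D$, this gives
\[
 \Gamma_{x,y}(z)\geq\frac{D^2-(s-t)^2}{4(s+t)}\geq0.
\]
On a bounded interval, the derivative of $r\mapsto\sqrt{1+r^2}$ is at most some $\kappa<1$. Thus, as $z$ ranges over a bounded set, $\abs{s-t}\leq\kappa D$ and $s+t$ is bounded.
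\end{proof}

A real function on $X$ is called \emph{affine} if it is affine along every geodesic.

\begin{lemma}\label{lem:affine}
Suppose that $\rho(o,z_n)\to\infty$ and that $\rho(\,\cdot\,,z_n)-\rho(o,z_n)$ converges pointwise to an affine function $h$. If $h$ is bounded below, then $h=0$.
\end{lemma}

\begin{proof}
Suppose that $h\neq0$. Since $h(o)=0$, the best Lipschitz constant $L$ of $h$ lies in $(0,1]$. Choose $x\neq y$ such that, with $D=\rho(x,y)$, the number $\theta=(h(x)-h(y))/D$ is so close to $L$ that
\[
 \kappa=\theta-L\sqrt{1-\theta^2}>0.
\]
Set $t=\theta D$ and $R_n=\rho(x,z_n)$. For large $n$, let $x_n=\gamma_{x,z_n}(t)$. By~\eqref{eq:CN},
\[
 \rho(x_n,y)^2\leq D^2+t^2+t\,\frac{\rho(y,z_n)^2-R_n^2}{R_n}.
\]
The last fraction tends to $2(h(y)-h(x))=-2t$. Hence $\limsup_n\rho(x_n,y)\leq D\sqrt{1-\theta^2}$, and so
\[
 \limsup_{n\to\infty}h(x_n)\leq h(y)+LD\sqrt{1-\theta^2}=h(x)-\kappa D.
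\]
As $h$ is affine on $[x,z_n]$, we obtain
\[
 h(z_n)-h(x)=\frac{R_n}{t}\bigl(h(x_n)-h(x)\bigr)\to-\infty,
\]
which is a contradiction.
\end{proof}

The limit $h=0$ does occur in infinite dimension; take $z_n=ne_n$ in $\ell^2$. We therefore consider sequences $\{z_n\}$ in $X$ such that
\begin{align}\label{eq:flat}
 \rho(o,z_n)\to\infty \quad\textrm{and}\quad
 \rho(x,z_n)-\rho(y,z_n)\to0 \quad\textrm{for all } x,y\in X.
\end{align}
The next lemma says that projections onto suitable balls then act almost like translations on finite sets.

\begin{lemma}\label{lem:translate}
Assume~\eqref{eq:flat}. For each finite set $F\subset X$ and all $L,\varepsilon>0$, there is a closed ball whose metric projection $Q$ satisfies
\[
 L/2\leq\rho(x,Qx)\leq L \quad\textrm{and}\quad
 \rho(Qx,Qy)\geq\rho(x,y)-\varepsilon \quad (x,y\in F).
\]
\end{lemma}

\begin{proof}
For large $n$, let $Q_n$ be the projection onto the ball with center $z_n$ and radius $r_n=\rho(o,z_n)-3L/4$. For $x\in F$, we eventually have $\rho(x,Q_nx)=\rho(x,z_n)-r_n$, and this tends to $3L/4$.

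Fix $x,y\in F$, set $C=[x,y]$, and let $\delta_n$ be the oscillation of $\rho(\,\cdot\,,z_n)$ on $C$. These functions are $1$-Lipschitz and $C$ is compact, so $\delta_n\to0$ by~\eqref{eq:flat}. For $v\in C$ and large $n$,
\[
 \rho(Q_nx,v)\geq\rho(v,z_n)-r_n\geq\rho(Q_nx,x)-\delta_n.
\]
Lemma~\ref{lem:proj} gives $\rho(P_CQ_nx,x)\leq\sqrt{2L\delta_n}$, and the same holds for $y$. Since $P_C$ is nonexpansive,
\[
 \rho(Q_nx,Q_ny)\geq\rho(x,y)-2\sqrt{2L\delta_n}.
\]
So $Q=Q_n$ works for all sufficiently large $n$.
\end{proof}

We now compose infinitely many of these projections. Convex hulls are estimated by an induction that starts from the last and most accurate projection.

\begin{lemma}\label{lem:box}
If some sequence in $X$ satisfies~\eqref{eq:flat}, then $X$ is not convexly compact.
\end{lemma}

\begin{proof}
Set $L_n=4^n$ and $\varepsilon_0=1$, and choose $\varepsilon_n>0$ with
\begin{align}\label{eq:eps}
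 2\varepsilon_n+2\sqrt{2L_n\varepsilon_n}\leq\varepsilon_{n-1} \quad (n\in\N).
\end{align}
Let $F_0=\{o\}$. Given $F_{n-1}$, apply Lemma~\ref{lem:translate} to $F_{n-1}$, $L_n$, and $\varepsilon_n$. This gives a ball with center $w_n$, radius $r_n$, and projection $Q_n$. Put
\[
 F_n=F_{n-1}\cup Q_n(F_{n-1})\cup\{w_n\}.
\]
Define $y_0=o$ and $y_n=Q_ny_{n-1}$. Then $y_n\in F_n$ and
\begin{align}\label{eq:far}
 \rho(o,y_n)\geq\frac{4^n}{2}-\sum_{l=1}^{n-1}4^l\geq\frac{4^n}{6} \quad (n\in\N).
\end{align}

Fix $k\in\N$. For $0\leq n\leq k$ and $x\in X$, let
\[
 E_n(x)=\cco\{x,\ Q_{n+1}x,\ Q_{n+2}Q_{n+1}x,\ \dots,\ Q_k\cdots Q_{n+1}x\},
\]
so that $E_k(x)=\{x\}$. The projections are nonexpansive and $\rho(\,\cdot\,,E_n(y))$ is continuous and convex. Hence
\begin{align}\label{eq:near}
 \rho\bigl(u,E_n(y)\bigr)\leq\rho(x,y) \quad \bigl(x,y\in X,\ u\in E_n(x)\bigr).
\end{align}
We claim that
\begin{align}\label{eq:claim}
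 \rho\bigl(E_n(x),E_n(y)\bigr)\geq\rho(x,y)-\varepsilon_n \quad (x,y\in F_n).
\end{align}
This is clear for $n=k$. Assume it for some $n\geq1$, and consider the closed convex set
\[
 Z=\bigl\{u\in X:\rho\bigl(u,E_n(w_n)\bigr)\leq r_n\bigr\}.
\]
Let $x\in F_{n-1}$, and set $x'=Q_nx$ and $\ell=\rho(x,x')=\rho(x,w_n)-r_n$. Since $\rho(x',w_n)=r_n$, we have $E_n(x')\subset Z$ by~\eqref{eq:near}. Applying~\eqref{eq:claim} to $x$ and $w_n$ gives
\begin{align}\label{eq:box-a}
 \rho\bigl(E_n(x),Z\bigr)\geq\ell-\varepsilon_n.
\end{align}
Moreover, the inequality
\begin{align}\label{eq:box-b}
 \rho\bigl(u,E_n(x)\bigr)+\rho\bigl(u,E_n(x')\bigr)\leq\ell
\end{align}
holds for $u=x$ and, by~\eqref{eq:near}, for $u\in E_n(x')$. Its left side is continuous and convex, so it holds on $E_{n-1}(x)=\cco\bigl(\{x\}\cup E_n(x')\bigr)$.

Let $u\in E_{n-1}(x)$, and let $b$ be its nearest point in $E_n(x')$. Then $b\in Z$ and $\rho(u,b)\leq\ell\leq L_n$. From~\eqref{eq:box-a} and~\eqref{eq:box-b} we get
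\[
 \rho(u,Z)\geq\ell-\varepsilon_n-\rho\bigl(u,E_n(x)\bigr)\geq\rho(u,b)-\varepsilon_n.
\]
By Lemma~\ref{lem:proj}, the point $P_Zu$ is within $\sqrt{2L_n\varepsilon_n}$ of $E_n(Q_nx)$. Note that $Z$ does not depend on $x$. Hence, for $x,y\in F_{n-1}$, $u\in E_{n-1}(x)$, and $v\in E_{n-1}(y)$,
\begin{align*}
 \rho(u,v)\geq\rho(P_Zu,P_Zv)
 &\geq\rho\bigl(E_n(Q_nx),E_n(Q_ny)\bigr)-2\sqrt{2L_n\varepsilon_n}\\
 &\geq\rho(Q_nx,Q_ny)-\varepsilon_n-2\sqrt{2L_n\varepsilon_n}\\
 &\geq\rho(x,y)-2\varepsilon_n-2\sqrt{2L_n\varepsilon_n}.
\end{align*}
By~\eqref{eq:eps}, this proves~\eqref{eq:claim} for $n-1$, and the claim follows.

Taking $x=o$ and $y=y_n$ in~\eqref{eq:claim} and using~\eqref{eq:far}, we find
\[
 \rho\bigl(o,\cco\{y_n,\dots,y_k\}\bigr)\geq4^n/6-1 \quad (1\leq n\leq k).
\]
The set $C_n=\cco\{y_l:l\geq n\}$ is the closure of the increasing union of these hulls over $k$. Thus $\rho(o,C_n)\to\infty$, and the decreasing sequence $\{C_n\}$ has empty intersection.
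\end{proof}

\begin{theorem}\label{thm:rigid}
Let $X$ be a separable convexly compact Hadamard space. Suppose that there are finitely supported probability measures $\mu_j$ on $X$ such that
\[
 \lim_{j\to\infty}\int\bigl(\psi(x,z)-\psi(y,z)\bigr)\,d\mu_j(z)=0
\]
for all $x,y\in X$. Then $X$ is a singleton.
\end{theorem}

\begin{proof}
Suppose that $X$ has two distinct points, and let $\{q_k\}$ be dense in $X$. The assumption gives $\int\Gamma_{x,y}\,d\mu_j\to0$ for all $x,y\in X$. Hence there are points $z_n$ with
\[
 \sum_{k,l\leq n}\Gamma_{q_k,q_l}(z_n)<\frac1n.
\]
The numbers $\Gamma_{x,y}(z)$ are nonnegative, and they are Lipschitz in $(x,y)$ uniformly in $z$. Thus $\Gamma_{x,y}(z_n)\to0$ for all $x,y\in X$. Lemma~\ref{lem:strict} then forces $\rho(o,z_n)\to\infty$.

By a diagonal argument, we may assume that $\rho(\,\cdot\,,z_n)-\rho(o,z_n)$ converges pointwise to a $1$-Lipschitz function $h$. Since $\psi(x,z_n)-\rho(x,z_n)\to0$ for each $x$, we have
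\[
 \tfrac12h(x)+\tfrac12h(y)-h\bigl(\tfrac12x\oplus\tfrac12y\bigr)
 =\lim_{n\to\infty}\Gamma_{x,y}(z_n)=0.
\]
So $h$ is affine. It is bounded below by Lemma~\ref{lem:cc}, and hence $h=0$ by Lemma~\ref{lem:affine}. Therefore~\eqref{eq:flat} holds, contrary to Lemma~\ref{lem:box}.
\end{proof}

\section{Stationary solutions of random iterations}

In this section, $X$ is separable and $\{q_k\}$ is a dense sequence in $X$. Let $(\Omega,\Sigma,\PP)$ be a probability space and $\sigma\colon\Omega\to\Omega$ a measure-preserving mapping, which need not be invertible or ergodic. Let $\{T_\omega\}_{\omega\in\Omega}$ be nonexpansive self-mappings of $X$ such that $\omega\mapsto T_\omega x$ is measurable for every $x$ and
\begin{align}\label{eq:moment}
 a(\omega)=\rho(o,T_\omega o) \quad\textrm{is integrable}.
\end{align}
A \emph{stationary solution} is a measurable mapping $u\colon\Omega\to X$ such that
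\[
 u(\omega)=T_\omega u(\sigma\omega) \quad\textrm{almost everywhere}.
\]
Thus $\sigma$ is a step into the past. We identify objects that agree almost everywhere. We also use freely that, since $X$ is separable, a mapping which is measurable in $\omega$ and continuous in $x$ is jointly measurable.

A \emph{random convex set} $K$ assigns to each $\omega$ a nonempty closed convex set $K(\omega)$ in such a way that $\omega\mapsto\rho(x,K(\omega))$ is measurable for all $x\in X$. It is \emph{invariant} if $T_\omega K(\sigma\omega)\subset K(\omega)$ almost everywhere.

\begin{lemma}\label{lem:meas}
If $K$ is a random convex set and $x\in X$, then $\omega\mapsto P_{K(\omega)}x$ is measurable.
\end{lemma}

\begin{proof}
Let $v_j(\omega)$ be the first $q_k$ satisfying
\[
 \rho(q_k,K(\omega))<1/j \quad\textrm{and}\quad \rho(x,q_k)<\rho(x,K(\omega))+1/j.
\]
Each $v_j$ is measurable. Applying~\eqref{eq:Pyth} with $u=x$ and $b=P_{K(\omega)}v_j(\omega)$ shows that $v_j(\omega)\to P_{K(\omega)}x$.
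\end{proof}

In particular, stationary solutions correspond to invariant random convex sets whose values are singletons. We also need a standard fact from ergodic theory.

\begin{lemma}\label{lem:cob}
Let $f\colon\Omega\to\R$ be measurable. If $f\circ\sigma-f$ is bounded below by an integrable function, then it is integrable and its integral is zero.
\end{lemma}

\begin{proof}
Set $D=f\circ\sigma-f$ and $D_R=f_R\circ\sigma-f_R$, where $f_R$ is the truncation of $f$ to $[-R,R]$. Then $\int D_R\,d\PP=0$, the value of $D_R$ lies between $0$ and $D$, and $D_R\to D$ as $R\to\infty$. Fatou's lemma shows that $D$ is integrable, and dominated convergence finishes the proof.
\end{proof}

The next lemma produces smaller invariant sets. The function $\rho(o,K(\omega))$ is not assumed to be integrable.

\begin{lemma}\label{lem:argmin}
Let $K$ be an invariant random convex set, and define
\[
 z_0(\omega)=P_{K(\omega)}o \quad\textrm{and}\quad z_{n+1}(\omega)=T_\omega z_n(\sigma\omega).
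\]
Then there are finitely supported probability vectors $(\beta_{j,n})_{n\geq0}$, $j\in\N$, with the following properties.
\begin{enumerate}
 \item[(i)] For almost every $\omega$, the limit
 \[
  h_\omega(x)=\lim_{j\to\infty}\sum_{n}\beta_{j,n}
  \bigl(\psi(x,z_n(\omega))-\psi(o,z_n(\omega))\bigr)
 \]
 exists for all $x\in X$ and defines a $1$-Lipschitz convex function;
 \item[(ii)] if $M(\omega)=\Argmin_{K(\omega)}h_\omega$ is nonempty almost everywhere, then $M$ is an invariant random convex set.
\end{enumerate}
\end{lemma}

\begin{proof}
Almost everywhere, $z_n(\omega)\in K(\omega)$ for all $n$. Put $\phi_n=\psi(o,z_n)$. The choice of $z_0$ and the nonexpansiveness of $T_\omega$ give
\[
 \phi_0\leq\phi_n \quad\textrm{and}\quad \phi_{n+1}\leq\phi_n\circ\sigma+a.
\]
For $N\in\N$, let
\[
 \Phi_N=\frac1N\sum_{n=0}^{N-1}\phi_n \quad\textrm{and}\quad
 c_N=\frac1N\sum_{n=0}^{N-1}(\phi_n\circ\sigma-\phi_{n+1}).
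\]
Then
\[
 -a\leq c_N=\Phi_N\circ\sigma-\Phi_N-\frac{\phi_N-\phi_0}{N}\leq\Phi_N\circ\sigma-\Phi_N.
\]
By Lemma~\ref{lem:cob}, the function $c_N$ is integrable and $\int c_N\,d\PP\leq0$.

Set $b_n(\omega,x)=\psi(x,z_n(\omega))-\phi_n(\omega)$ and $H_N=N^{-1}\sum_{n=0}^{N-1}b_n$. We have $\abs{b_n(\omega,x)}\leq\rho(o,x)$ and
\[
 b_{n+1}(\omega,T_\omega x)\leq b_n(\sigma\omega,x)+\phi_n(\sigma\omega)-\phi_{n+1}(\omega).
\]
Averaging over $0\leq n<N$ yields
\begin{align}\label{eq:HN}
 H_N(\omega,T_\omega x)\leq H_N(\sigma\omega,x)+c_N(\omega)+\frac2N\rho(o,T_\omega x).
\end{align}
The mappings
\[
 \omega\mapsto\left(\frac{H_N(\omega,q_k)}{2^k(1+\rho(o,q_k))}\right)_{k\in\N}
\]
form a bounded sequence in the Hilbert space $L^2(\Omega;\ell^2)$. We pass to a weakly convergent subsequence, apply Mazur's lemma, and pass to an almost everywhere convergent subsequence. This gives finite convex combinations $\tilde H_j$ of $\{H_N:N\geq j\}$, with constant coefficients, which converge at every $q_k$ for almost every $\omega$. They are convex and $1$-Lipschitz in $x$, so they converge at every $x$. This proves~(i).

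Let $\tilde c_j$ be the corresponding convex combinations of the $c_N$, and set $c=\liminf_j\tilde c_j$. Since $\tilde c_j\geq-a$, Fatou's lemma shows that $c$ is integrable and $\int c\,d\PP\leq0$. By~\eqref{eq:HN}, for almost every $\omega$,
\begin{align}\label{eq:h}
 h_\omega(T_\omega x)\leq h_{\sigma\omega}(x)+c(\omega) \quad (x\in X).
\end{align}

We turn to~(ii). The points $p_k(\omega)=P_{K(\omega)}q_k$ are measurable in $\omega$ and dense in $K(\omega)$. Hence the minimum value $m(\omega)=\inf_kh_\omega(p_k(\omega))$ is a measurable real function. The closures of the convex sets $\{y\in K(\omega):h_\omega(y)<m(\omega)+1/j\}$ decrease to $M(\omega)$. Lemma~\ref{lem:directed} therefore gives
\[
 \rho(x,M(\omega))=\sup_{j}\ \inf\bigl\{\rho(x,p_k(\omega)):h_\omega(p_k(\omega))<m(\omega)+1/j\bigr\},
\]
so $M$ is a random convex set.

For almost every $\omega$ and all $x\in M(\sigma\omega)$, we have $T_\omega x\in K(\omega)$, and~\eqref{eq:h} gives
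\begin{align}\label{eq:m}
 m(\omega)\leq h_\omega(T_\omega x)\leq m(\sigma\omega)+c(\omega).
\end{align}
Thus $m\circ\sigma-m+c\geq0$. By Lemma~\ref{lem:cob}, the integral of this function equals $\int c\,d\PP\leq0$, so it vanishes almost everywhere. Both inequalities in~\eqref{eq:m} are then equalities, which means that $T_\omega x\in M(\omega)$.
\end{proof}

A sequence $\{x_n\}$ of random points is \emph{bounded in probability} if
\[
 \lim_{R\to\infty}\sup_n\PP\bigl(\rho(o,x_n)>R\bigr)=0.
\]
In the following theorem, the equivalence of~(i) and~(ii) is a random counterpart of the boundedness criteria in~\cite{CK}. The main point is that~(iii), which involves no boundedness, is also sufficient.

\begin{theorem}\label{thm:stationary}
Let $X$ be a separable Hadamard space, $\sigma$ a measure-preserving mapping of a probability space $\Omega$, and $\{T_\omega\}$ a measurable family of nonexpansive self-mappings of $X$ satisfying~\eqref{eq:moment}. The following are equivalent.
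\begin{enumerate}
 \item[(i)] There is a stationary solution;
 \item[(ii)] the sequence $\{T_\omega T_{\sigma\omega}\cdots T_{\sigma^{n-1}\omega}o\}$ is bounded in probability;
 \item[(iii)] there is an invariant random convex set whose values are convexly compact almost everywhere.
\end{enumerate}
In particular, a stationary solution exists whenever $X$ is convexly compact.
\end{theorem}

\begin{proof}
If $u$ is a stationary solution, then $K(\omega)=\{u(\omega)\}$ satisfies~(iii). Also~(ii) holds, because $\sigma$ preserves $\PP$ and
\[
 \rho\bigl(u(\omega),T_\omega\cdots T_{\sigma^{n-1}\omega}o\bigr)\leq\rho\bigl(u(\sigma^n\omega),o\bigr).
\]

Assume~(ii), and apply Lemma~\ref{lem:argmin} with $K(\omega)=X$. Then $\{z_n\}$ is the sequence in~(ii). The functions
\[
 t_R(\omega)=\liminf_{j\to\infty}\sum_{n:\,\rho(o,z_n(\omega))>R}\beta_{j,n}
\]
are nonincreasing in $R$, and their integrals tend to $0$ by Fatou's lemma. Hence, for almost every $\omega$, there is an $R$ such that, for infinitely many $j$, the points $z_n(\omega)$ within distance $R$ of $o$ have total weight at least $2/3$. Lemma~\ref{lem:strict} shows that $h_\omega$ is strictly convex. Moreover, $\psi(x,z)-\psi(o,z)$ is at least $\rho(o,x)-2R-1$ if $\rho(o,z)\leq R$, and at least $-\rho(o,x)$ in any case. Thus
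\[
 h_\omega(x)\geq\tfrac13\rho(o,x)-2R-1.
\]
By Lemma~\ref{lem:directed}, the function $h_\omega$ has a minimizer, which is unique. Now~(i) follows from Lemma~\ref{lem:argmin}.

Finally, let $K_1$ be as in~(iii). We first find a minimal invariant random convex set inside $K_1$. For a random convex set $K$, put
\[
 I(K)=\sum_{k=1}^\infty2^{-k}\int\arctan\rho(q_k,K(\omega))\,d\PP(\omega).
\]
If $K'\subset K$ almost everywhere, then $I(K')\geq I(K)$, with equality only if $K'=K$ almost everywhere. Choose inductively invariant random convex sets $K_{n+1}\subset K_n$ such that
\[
 I(K')\leq I(K_{n+1})+1/n \quad\textrm{for every invariant } K'\subset K_n.
\]
Since $K_1(\omega)$ is convexly compact, $K(\omega)=\bigcap_nK_n(\omega)$ is nonempty almost everywhere. It is a random convex set by Lemma~\ref{lem:directed}, and it is invariant. Every invariant $K'\subset K$ satisfies $I(K')\leq I(K)+1/n$ for all $n$, and hence equals $K$ almost everywhere.

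Apply Lemma~\ref{lem:argmin} to this $K$. Almost every $K(\omega)$ is convexly compact, so $M(\omega)$ is nonempty by Lemma~\ref{lem:cc}. Thus $M$ is invariant, and minimality gives $M=K$. In other words, $h_\omega$ is constant on $K(\omega)$ for almost every $\omega$. For such $\omega$, the space $K(\omega)$ and the measures
\[
 \mu_j=\sum_n\beta_{j,n}\delta_{z_n(\omega)}
\]
satisfy the assumptions of Theorem~\ref{thm:rigid}. Hence $K(\omega)$ is a singleton almost everywhere, and~(i) holds.
\end{proof}

\begin{remark}
The condition~\eqref{eq:moment} cannot be omitted. Let $X$ consist of segments $I_k$ of length $k$, $k\in\N$, glued at a common endpoint $o$. This space is convexly compact by Remark~\ref{rem:examples}. For $x\in I_l$ with $\rho(o,x)=t$, let $T_kx$ be the point at distance $\abs{t-k}$ from $o$ which lies in $I_k$ if $t\leq k$ and in $I_l$ if $t\geq k$. The mapping $T_k$ is $1$-Lipschitz on each segment, hence nonexpansive.

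Let $\Omega=\N^\N$ have independent identically distributed coordinates with infinite mean, let $\sigma$ be the shift, and set $T_\omega=T_{\omega_1}$. The distance from $o$ then performs a classical reflected random walk. If $u$ were a stationary solution, then $V=\rho(o,u\circ\sigma)$ and $W=\omega_1$ would be independent, and $\abs{V-W}$ would have the law of $V$. Taking expectations in
\[
 \min\{\abs{V-W},R\}-\min\{V,R\}\geq\min\{W,R\}-2\min\{V,W,R\}
\]
would give
\[
 \int_0^R\PP(W>t)\,dt\leq2\int_0^R\PP(W>t)\PP(V>t)\,dt
\]
for all $R>0$. This is impossible, since the left side is unbounded and $\PP(V>t)\to0$.
\end{remark}

\section{Common fixed points}

We now prove the Ryll-Nardzewski theorem for convexly compact spaces. Separability is no longer assumed.

\begin{theorem}\label{thm:RN}
Let $X$ be a convexly compact Hadamard space and $S$ a distal semigroup of nonexpansive self-mappings of $X$. Then $S$ has a common fixed point.
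\end{theorem}

\begin{proof}
The sets $\Fix(T)$, $T\in S$, are closed and convex. By Lemma~\ref{lem:cc}, it suffices to find a common fixed point of finitely many mappings $T_1,\dots,T_r\in S$. Let $Y$ be a separable invariant set for them, as in Lemma~\ref{lem:separable}. It is convexly compact.

Give $\Omega=\{1,\dots,r\}^\N$ the uniform product measure $\PP$, let $\sigma$ be the shift, and set $T_\omega=T_{\omega_1}$. Theorem~\ref{thm:stationary} provides a measurable $u\colon\Omega\to Y$ such that, almost everywhere,
\begin{align}\label{eq:word}
 u(\omega)=T_{\omega_1}\cdots T_{\omega_n}u(\sigma^n\omega) \quad (n\in\N).
\end{align}
We show that $u$ is essentially constant. Consider the continuous function
\[
 d_S(x,y)=\inf_{T\in S}\rho(Tx,Ty).
\]
Let $\varepsilon>0$. Since $Y$ is separable, $u$ can be approximated in probability by mappings with finitely many values. Measurable sets can in turn be approximated by finite unions of cylinders. Hence there are $n\in\N$ and $v\colon\Omega\to Y$, depending only on the first $n$ coordinates, such that $\PP(\rho(u,v)>\varepsilon)<\varepsilon$.

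Let $\omega,\eta,\zeta$ be independent with law $\PP$, and put
\[
 \eta'=(\omega_1,\dots,\omega_n,\eta_1,\eta_2,\dots) \quad\textrm{and}\quad
 \zeta'=(\omega_1,\dots,\omega_n,\zeta_1,\zeta_2,\dots).
\]
Both have law $\PP$, and $v(\eta')=v(\zeta')$. So $\rho(u(\eta'),u(\zeta'))\leq2\varepsilon$ with probability at least $1-2\varepsilon$. By~\eqref{eq:word}, the points $u(\eta')$ and $u(\zeta')$ are almost surely the images of $u(\eta)$ and $u(\zeta)$ under the same element $T_{\omega_1}\cdots T_{\omega_n}$ of $S$. Therefore
\[
 d_S\bigl(u(\eta),u(\zeta)\bigr)\leq2\varepsilon
\]
with probability at least $1-2\varepsilon$.

As $\varepsilon$ is arbitrary, $d_S(u(\eta),u(\zeta))=0$ almost surely. By~\eqref{eq:distal} and Fubini's theorem, $u$ is almost everywhere equal to one point $p$. Each event $\{\omega_1=i\}$ has positive probability, so~\eqref{eq:word} with $n=1$ gives $T_ip=p$ for all $i$.
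\end{proof}

The isometries of $X$ form a distal semigroup. We thus obtain the theorem of Cartan and Bruhat--Tits without boundedness.

\begin{corollary}\label{cor:Cartan}
Every convexly compact Hadamard space has a point which is fixed by all its isometries.
\end{corollary}

\begin{corollary}
Let $S$ be a semigroup of isometries of an arbitrary Hadamard space $X$, and let $x\in X$. Then $\cco\{Tx:T\in S\}$ is convexly compact if and only if it is bounded.
\end{corollary}

\begin{proof}
Isometries map geodesics to geodesics, so this set is invariant under $S$. If it is convexly compact, then it contains a common fixed point $p$ by Theorem~\ref{thm:RN}. It then lies in the closed ball with center $p$ and radius $\rho(p,x)$. The converse is contained in Remark~\ref{rem:examples}.
\end{proof}

An Hadamard space has \emph{finite telescopic dimension} if the geometric dimensions of its asymptotic cones are uniformly bounded. Finite-dimensional spaces and Gromov hyperbolic spaces have this property. By~\cite[Theorem~1.1]{CL}, if a downward directed family of nonempty closed convex subsets of such a space has empty intersection, then its members have a common point at infinity. Theorem~\ref{thm:RN} therefore has the following consequence.

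\begin{corollary}
Let $X$ be an Hadamard space of finite telescopic dimension which contains no geodesic ray. Then every distal semigroup of nonexpansive self-mappings of $X$ has a common fixed point.
\end{corollary}

\begin{remark}
Without the bound on the dimension, the absence of rays is not enough. The closed convex set $\{x\in\ell^2:0\leq x_k\leq1 \textrm{ for all } k\}$ contains no ray. For each $k$, replacing $x_k$ by $1-x_k$ is an isometry of this set, and these isometries have no common fixed point. Distality cannot simply be omitted from Theorem~\ref{thm:RN} either, as two distinct constant mappings show. We do not decide whether it can be replaced by left amenability.
\end{remark}

\section{The proximal point method and two variants}

We finish with two applications to monotone vector fields. In the first one, the vector field, the step size, and the weight may change randomly at every step.

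\begin{theorem}\label{thm:PPA}
Let $X$ be a separable convexly compact Hadamard space, $v\in X$, and $\{\xi_n\}_{n\in\mathbb Z}$ a stationary sequence in a measurable space $E$. For each $e\in E$, let $J^e$ be a resolvent of a monotone vector field satisfying the surjectivity condition, and let $\alpha(e)\in[0,1]$. Suppose that $\alpha$ and $e\mapsto J^ex$ are measurable for every $x\in X$, and that $\rho(o,J^{\xi_0}o)$ is integrable. Consider any one of the recursions
\begin{align*}
 x_{n+1}&=J^{\xi_n}x_n,\\
 x_{n+1}&=\alpha(\xi_n)x_n\oplus\bigl(1-\alpha(\xi_n)\bigr)J^{\xi_n}x_n,\\
 x_{n+1}&=\alpha(\xi_n)v\oplus\bigl(1-\alpha(\xi_n)\bigr)J^{\xi_n}x_n.
\end{align*}
Then we have the following.
\begin{enumerate}
 \item[(i)] There is a measurable $u\colon E^\N\to X$ such that the stationary sequence $u_n=u(\xi_{n-1},\xi_{n-2},\dots)$ satisfies the recursion almost surely;
 \item[(ii)] for every $x_1\in X$, the sequence $\{x_n\}$ is bounded in probability;
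 \item[(iii)] if the $\xi_n$ are independent, then the Markov chain defined by the recursion has an invariant Borel probability measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Write the recursion as $x_{n+1}=T^{\xi_n}x_n$. By Theorem~\ref{thm:CK} and the joint convexity of $\rho$, each $T^e$ is nonexpansive and
\[
 \rho(o,T^eo)\leq\rho(o,v)+\rho(o,J^eo).
\]
Give $\Omega=E^\N$ the law of $(\xi_0,\xi_{-1},\dots)$, which is preserved by the shift $\sigma$. Theorem~\ref{thm:stationary}, applied to $T_\omega=T^{\omega_1}$, gives~(i).

Nonexpansiveness yields $\rho(o,x_n)\leq\rho(o,u_n)+\rho(u_1,x_1)$ almost surely. All the $u_n$ have the same law, so~(ii) follows. If the $\xi_n$ are independent, then $u_n$ is independent of $\xi_n$, and this common law is invariant for the chain.
\end{proof}

\begin{remark}
The moment condition is automatic when $E$ is finite. Convex compactness is necessary for the theorem. Indeed, if it fails, then by Lemma~\ref{lem:cc} some proper lower semicontinuous convex function has no minimizer. By Theorem~\ref{thm:CK}, the sequence~\eqref{eq:PPA} for its subdifferential, with $\lambda_n=1$, is unbounded.
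\end{remark}

In the second application, a single anchor, chosen independently of the vector field, always selects a zero that has all the symmetries of the problem.

\begin{corollary}
Let $X$ be a convexly compact Hadamard space. There is a point $v\in X$ with the following property. Let $A$ be any monotone vector field satisfying the surjectivity condition, let $x_1\in X$, and define
\[
 x_{n+1}=\alpha_nv\oplus(1-\alpha_n)J_{\lambda_n}x_n \quad (n=1,2,\dots),
\]
where $\inf_n\lambda_n>0$, $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$. Then $\{x_n\}$ converges to a zero of $A$ which is fixed by every isometry $U$ of $X$ with $U(\Zer(A))\subset\Zer(A)$. This includes every isometry commuting with a resolvent of $A$.
\end{corollary}

\begin{proof}
Let $v$ be the point given by Corollary~\ref{cor:Cartan}. Restrict $J_1$ to a separable invariant set as in Lemma~\ref{lem:separable}, and apply Theorem~\ref{thm:stationary} with $\Omega$ a singleton. This shows that $\Zer(A)=\Fix(J_1)$ is nonempty. By Theorem~\ref{thm:CK}, the sequence $\{x_n\}$ converges to $p=P_{\Zer(A)}v$. For $U$ as in the statement, we have $Up\in\Zer(A)$ and
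\[
 \rho(v,Up)=\rho(Uv,Up)=\rho(v,p).
\]
The nearest point of $\Zer(A)$ to $v$ is unique, so $Up=p$.
\end{proof}

\end{document}
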